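# The Query Complexity of Bandit Based Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to speed up boosting is to divide the base classifiers into $M$ subsets and let a bandit algorithm choose which subset to search. On a sample of $n$ examples with margin $\gamma$, AdaBoost makes $O(MQ)$ such searches, where $Q=\gamma^{-2}\ln n$. We determine how far this number can be reduced. We give a boosting algorithm that makes $O(M(Q\ln^2M)^{1/3}+Q)$ searches in expectation. For $(M/\gamma)^4\le n\le e^{1/\gamma}$, we show that every randomized algorithm needs $\Omega(MQ^{1/3}+Q)$ searches to find a weighted vote with zero training error. With a different value of one parameter, the upper bound matches the lower bound up to a constant whenever $M$ is polynomially larger than $Q^{2/3}$. We also show that algorithms which choose the subsets in advance need $\Omega(MQ)$ searches, so bandit feedback gives a polynomial advantage. The upper bound extends to minimizing the maximum of $M$ nonsmooth convex losses in a general norm.

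## 1 Introduction

Most of the work in boosting goes into finding base classifiers. The base class is often a union of $M$ subsets that are searched separately; for decision stumps, there is one subset per feature. We call one search of one subset a *query*. Suppose that every weighting of the $n$ training examples admits a base classifier with edge at least $\gamma$, and let $Q=\gamma^{-2}\ln n$. Then AdaBoost reaches zero training error in $O(Q)$ iterations (Freund & Schapire, 1997), and hence with $O(MQ)$ queries.

Several methods try to avoid the factor $M$. LazyBoost searches randomly chosen subsets (Escudero et al., 2000). Busa-Fekete & Kégl (2009; 2010) treat the subsets as the arms of a bandit, choose among them with UCB or EXP3.P, and report large savings. However, their convergence theorem requires a single subset to satisfy the weak learning condition by itself. For stumps, this means that one feature suffices to classify the sample. When only the union satisfies the condition, we know of no bound in the boosting literature better than $O(MQ)$. The classical lower bounds are of order $Q$ (Freund, 1995; Klein & Young, 1999).

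The closest theoretical results concern minimizing the maximum of $M$ convex functions to accuracy $\varepsilon$. On the Euclidean ball, Carmon et al. (2021) proved that $\Omega(M\varepsilon^{-2/3})$ first-order queries are necessary, and Asi et al. (2021) showed that $\tilde O(M\varepsilon^{-2/3}+\varepsilon^{-2})$ suffice. Carmon et al. (2024) extended this approach to smooth functions on the simplex. These upper bounds carry polylogarithmic factors on both terms. In boosting, the functions are nonsmooth, the domain is the simplex, and the required output is a dual solution. The Euclidean lower bound does not carry over either, since a booster can expose a hidden classifier by concentrating its weights on a few examples.

This leaves three questions:

1. Can a bandit strategy provably reduce the number of queries under the usual weak learning condition?
2. How many queries are necessary?
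3. Does the choice of subsets have to depend on the observed edges?

Our results are the following, where $L=\min\{Q^{1/3},1/\gamma\}$.

1. We give an algorithm that finds a vote with margin at least $\gamma/2$ using $O(M(Q\ln^2M)^{1/3}+Q)$ queries (Theorem 1). It also approximates the maximum margin to any accuracy.
2. We prove that $\Omega(ML+Q)$ queries are necessary for all $n\ge(M/\gamma)^4$, even to reach zero training error with binary classifiers (Theorem 3). The optimal number is $\Theta(ML+Q)$, except possibly near the value of $M$ where the two terms cross. There our bounds differ by at most $O(\ln M)$ (Corollary 1).
3. We prove that cyclic, random and all other predetermined schedules need $\Omega(MQ)$ queries (Theorem 3).
4. We obtain the same upper bound for the maximum of nonsmooth convex losses in a general norm (Theorem 2). In the Euclidean case, it removes all logarithmic factors from the $\varepsilon^{-2}$ term of Asi et al. (2021).

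Our algorithm belongs to the family of ball acceleration methods (Monteiro & Svaiter, 2013; Carmon et al., 2020; 2024). It uses the softmax potential of Carmon et al. (2021), the rejection sampler of Asi et al. (2021), and damped steps as in Carmon et al. (2022). Alternating sweeps of all arms with Boltzmann sampling appears in Gupta et al. (2019), who analyze it for i.i.d. rewards and test it on boosting. The main new step in our analysis is Lemma 2, which expresses the sampling error as a log-likelihood ratio and makes bias reduction unnecessary.

For the lower bound, we hide the links of a chain in random subsets, as Carmon et al. (2021) do. We answer concentrated weightings with random classifiers, as Karbasi & Larsen (2024) do for parallel boosting.

## 2 Algorithms

### 2.1 Boosting with Subset Queries

Let $(x_i,y_i)$, $i\in[n]$, be a sample with $y_i\in\{-1,1\}$, and let $n,M\ge2$. We identify a base classifier $h$ with the vector $u=(y_ih(x_i))_{i\in[n]}\in[-1,1]^n$. The base class is the union of finite nonempty sets $H_1,\dots,H_M$ of such vectors, which may overlap. For $V\in\mathbb R_+^n$, let
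$$f_j(V)=\max_{u\in H_j}\langle u,V\rangle,\qquad f(V)=\max_{j\in[M]}f_j(V).$$

A query $(j,V)$ returns a vector in $H_j$ that attains $f_j(V)$. The rule for breaking ties is arbitrary and is part of the instance. Rescaling $V$ does not change the maximizers, so this is the usual search for the largest edge in $H_j$. The algorithm has no other access to the base class, and we count only queries.

Let $\mathcal X$ be the probability simplex, and let $\rho=\min_{w\in\mathcal X}f(w)$. The weak learning condition is $\rho\ge\gamma$. A vote is a convex combination $g$ of base classifiers, and its margin is $\min_ig(i)$. By the minimax theorem, $\rho$ is the largest margin of any vote.

The difficulty for a bandit algorithm is that the rewards change whenever the examples are reweighted. Our approach is the following: *we evaluate the subsets on cumulative weights, and we keep many consecutive queries so close together that one sweep of the subsets remains informative for all of them.* For an inverse temperature $\beta$, define
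$$\Phi(V)=\frac1\beta\ln\sum_{j=1}^Me^{\beta f_j(V)},\qquad p_j(V)=e^{\beta(f_j(V)-\Phi(V))}.\tag{1}$$
The function $\Phi$ is convex, $\Phi\ge f$, and $p(V)$ is a distribution on $[M]$.

The algorithm maintains cumulative weights $W$ and a current weighting $v$. Each epoch has two phases:

- The *sweep* queries every subset at $W+v$, which determines $p(W+v)$.
- The *sampling phase* collects $m$ classifiers at points $W+w$, with $w$ within distance $r$ of $v$. It proposes subsets from $p(W+v)$ and corrects the proposals by rejection.

Write $\|\cdot\|$ for the $\ell_1$ norm, $D$ for the relative entropy, and $\Lambda=\ln n$. Given an accuracy $\varepsilon\in(0,1/2]$, let $Q_\varepsilon=\Lambda/\varepsilon^2$ and $\lambda=2+\ln M$. A parameter $b\in[1,\lambda/2]$ trades sweeps against rejections. With $\ell=\lambda/b$, set
$$N=\Big\lceil\min\Big\{13(\ell^2Q_\varepsilon)^{1/3},\ \frac{16\ell}{\varepsilon}\Big\}\Big\rceil,\qquad m=N+\Big\lceil\frac{128Q_\varepsilon}{N}\Big\rceil,$$
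$$\eta=\frac{8\Lambda}{N\varepsilon},\qquad\beta=\frac{8\lambda}{N\varepsilon},\qquad r=\frac b\beta=\frac{N\varepsilon}{8\ell},\qquad\alpha=\frac{2\eta}m\le\frac\varepsilon8 .$$

**Algorithm 1: Sweep-and-Sample Boosting**

**Initialize:** $W=G=0$, $A=0$, and $v=v_0$, the uniform distribution.

**For** epochs $t=1,\dots,2N$:

1. Query $(j,W+v)$ for every $j\in[M]$.
2. For $k=1,\dots,m$:
   - Let $w_k$ minimize $\alpha\sum_{i<k}\langle u_i,w\rangle+D(w\|v)$ over $\{w\in\mathcal X:\|w-v\|\le r\}$.
   - Draw $j\sim p(W+v)$ and query $(j,W+w_k)$. Accept with probability
$$\exp\big(\beta f_j(W+w_k)-\beta f_j(W+v)-b\big).$$
   - Repeat the draw until acceptance. Let $j_k$ be the accepted index and $u_k$ the accepted answer.
3. Set $z=\frac1m\sum_kw_k$ and $g=\frac1m\sum_ku_k$.
4. Let $v(\sigma)$ minimize $\eta\sigma\langle g,x\rangle+D(x\|v)$ over $x\in\mathcal X$. If $\|v(1)-v\|\le r$, set $\sigma=1$. Otherwise choose $\sigma\in(0,1)$ with $\|v(\sigma)-v\|=r$.
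5. Update $W\leftarrow W+\sigma z$, $G\leftarrow G+\sigma g$, $A\leftarrow A+\sigma$ and $v\leftarrow v(\sigma)$. Stop if $A\ge N$.

**Return** the vote $\bar g=G/A$ and the weighting $\bar w=W/A$.

In step 4, $v(\sigma)$ is the multiplicative update, with coordinates proportional to $v(i)e^{-\eta\sigma g(i)}$. It is continuous in $\sigma$ and $v(0)=v$, so the required $\sigma$ exists. We call an epoch *full* if $\sigma=1$ and *short* otherwise. The algorithm does not need to know $\rho$.

### 2.2 Maximum of Convex Losses

Now let $\mathcal X$ be a compact convex set in a finite-dimensional normed space, and let $f_1,\dots,f_M$ be convex on $\mathcal X$. A query $(j,x)$ returns $f_j(x)$ and a subgradient of dual norm at most one. Let $D$ be the Bregman divergence of a differentiable, 1-strongly convex function. Suppose that some $v_0\in\mathcal X$ satisfies $D(x\|v_0)\le\Lambda$ for all $x\in\mathcal X$, and that $Q_\varepsilon=\Lambda/\varepsilon^2\ge1$.

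Identify $x$ with $(x,1)$, so that affine functions become linear. Let $H_j$ be the set of affine tangents to $f_j$ that the oracle can return. For $V=a(x,1)$ with $a>0$, we have
$$\max_{u\in H_j}\langle u,V\rangle=af_j(x),$$
and the answer at $x$ attains this maximum. We can therefore run Algorithm 1 with this norm, divergence and starting point. We take $N=\lceil13(\ell^2Q_\varepsilon)^{1/3}\rceil$ and call the result Algorithm 2.

## 3 Analysis

A subscript $t$ denotes the value of a variable at the end of epoch $t$, and $D_t=D(v_t\|v_{t-1})$. We use the following standard facts.

**(F1)** For all base classifiers $u$ and all $w,w'\in\mathcal X$,
$$|\langle u,w-w'\rangle|\le\|w-w'\|,\qquad D(w\|w')\ge\tfrac12\|w-w'\|^2,\qquad D(w\|v_0)\le\Lambda.$$

**(F2)** The optimality condition in step 4 gives, for all $x\in\mathcal X$,
$$\eta\sigma_t\langle g_t,v_t-x\rangle\le D(x\|v_{t-1})-D(x\|v_t)-D_t.$$

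**(F3)** Step 2 is follow-the-regularized-leader with 1-Lipschitz losses and a $(1/\alpha)$-strongly convex regularizer. Hence, for every sequence $u_1,\dots,u_m$ and every $w\in\mathcal X$ with $\|w-v\|\le r$,
$$\sum_{k=1}^m\langle u_k,w_k-w\rangle\le\frac{D(w\|v)}\alpha+\alpha m$$
(Shalev-Shwartz, 2012, Theorem 2.11).

### 3.1 Analysis of Algorithm 1

We first check that one sweep supports exact Boltzmann sampling throughout its epoch.

**Lemma 1.** *Given the history up to the choice of $w_k$, the index $j_k$ has distribution $p(W+w_k)$. The expected number of queries used to produce it is at most $e^{2b}$.*

*Proof.* By (F1), $|f_j(W+w_k)-f_j(W+v)|\le r=b/\beta$. The acceptance probability therefore lies in $[e^{-2b},1]$. The probability that a draw proposes $j$ and accepts it is proportional to $e^{\beta f_j(W+w_k)}$. ∎

The next lemma bounds the increase of $\Phi$ by the edge of a single sampled classifier. The error has scale $1/\beta$, which can be much smaller than the range of the edges.

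**Lemma 2.** *Let $\xi_k=\ln\big(p_{j_k}(W)/p_{j_k}(W+w_k)\big)$. Then*
$$\Phi(W+w_k)-\Phi(W)\le\langle u_k,w_k\rangle+\xi_k/\beta.$$
*Let $\Xi_t$ be the sum of the $\xi_k$ in epoch $t$, and let $Y=\sum_t\max\{\Xi_t,0\}$, summed over the executed epochs. Then $\mathbb P(Y>8N)\le e^{-6N}$.*

*Proof.* By (1),
$$\Phi(W+w_k)-\Phi(W)=f_{j_k}(W+w_k)-f_{j_k}(W)+\xi_k/\beta.$$
The first claim follows because $f_{j_k}(W+w_k)=\langle u_k,W+w_k\rangle$ and $f_{j_k}(W)\ge\langle u_k,W\rangle$.

By Lemma 1, the conditional expectation of $e^{\xi_k}$ is $\sum_jp_j(W)=1$. Given the history before epoch $t$, the variable $e^{\Xi_t}$ therefore has mean one, and $e^{\max\{\Xi_t,0\}}\le1+e^{\Xi_t}$ has mean at most two. Thus $\mathbb E[e^Y]\le2^{2N}$, and Markov's inequality gives the second claim. ∎

We now sum over the epochs. Define the duality gap
$$\Gamma_t=f(W_t/A_t)-\min_{x\in\mathcal X}\langle G_t/A_t,x\rangle.$$
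It is nonnegative, because $W_t/A_t\in\mathcal X$ and $G_t/A_t$ is a convex combination of base classifiers. One inequality controls both this gap and the movement of $v$.

**Lemma 3.** *If $Y\le8N$, then after every executed epoch $t$,*
$$A_t\Gamma_t+\frac1{2\eta}\sum_{s\le t}D_s\le N\varepsilon.$$

*Proof.* Consider epoch $s$. Step 4 ensures $\|v_s-v_{s-1}\|\le r$, so (F3) applies with $w=v_s$. By convexity of $\Phi$, Lemma 2, and $\alpha m=2\eta$,
$$\begin{aligned}
\Phi(W_{s-1}+z_s)-\Phi(W_{s-1})&\le\frac1m\sum_k\langle u_k,w_k\rangle+\frac{\Xi_s}{\beta m}\\
&\le\langle g_s,v_s\rangle+\frac{D_s}{2\eta}+\alpha+\frac{\Xi_s}{\beta m}.
\end{aligned}$$
Since $0<\sigma_s\le1$, convexity shows that $\Phi(W_s)-\Phi(W_{s-1})$ is at most $\sigma_s$ times the left side. Applying (F2), we obtain for every $x\in\mathcal X$
$$\begin{aligned}
\Phi(W_s)-\Phi(W_{s-1})+\frac{D_s}{2\eta}\le{}&\sigma_s\langle g_s,x\rangle+\frac{D(x\|v_{s-1})-D(x\|v_s)}\eta\\
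&+\sigma_s\alpha+\frac{\max\{\Xi_s,0\}}{\beta m}.
\end{aligned}$$
This holds on every sample path, so the dependence of $\sigma_s$ on the sampled classifiers causes no difficulty.

Sum over $s\le t$ and minimize over $x$. Using $\Phi(W_t)\ge A_tf(W_t/A_t)$ and $\Phi(0)\le\lambda/\beta$, we get
$$A_t\Gamma_t+\frac1{2\eta}\sum_{s\le t}D_s\le\frac\lambda\beta+\frac\Lambda\eta+\alpha A_t+\frac Y{\beta m}.$$
The first two terms on the right each equal $N\varepsilon/8$. The third is at most $N\varepsilon/4$, since $A_t\le N+1\le2N$. The fourth is at most $N^2\varepsilon/(\lambda m)\le N\varepsilon/2$. ∎

Each short epoch contributes a fixed amount to $\sum_sD_s$, so there cannot be many of them.

**Lemma 4.** *If $Y\le8N$, the algorithm ends with $A\ge N$ and with duality gap at most $\varepsilon$.*

*Proof.* Lemma 3 gives $\sum_sD_s\le2\eta N\varepsilon=16\Lambda$. A short epoch has $D_s\ge r^2/2$ by (F1). The number of short epochs is therefore at most
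$$\frac{32\Lambda}{r^2}=\frac{2048\,\ell^2Q_\varepsilon}{N^2}.$$
If $N\ge13(\ell^2Q_\varepsilon)^{1/3}$, this is less than $N$. Otherwise $N\ge16\ell/\varepsilon$, so $r\ge2$. The simplex has diameter two, so in that case no epoch is short.

In both cases, $2N$ epochs would include at least $N$ full ones. Hence $A$ reaches $N$, and Lemma 3 bounds the final gap by $N\varepsilon/A\le\varepsilon$. ∎

**Theorem 1.** *With probability at least $1-e^{-6N}$, Algorithm 1 returns a vote with margin at least $\rho-\varepsilon$. Its expected number of queries is*
$$O\Big(M\min\Big\{(\ell^2Q_\varepsilon)^{1/3},\frac\ell\varepsilon\Big\}+e^{2b}Q_\varepsilon\Big).$$
*In particular, for $b=1$ it is*
$$O\Big(M\Big(\frac{\ln n\,\ln^2M}{\varepsilon^2}\Big)^{1/3}+\frac{\ln n}{\varepsilon^2}\Big).$$

*Proof.* By Lemmas 2 and 4, with the stated probability, $\min_i\bar g(i)\ge f(\bar w)-\varepsilon\ge\rho-\varepsilon$.

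By Lemma 1, the expected number of queries is at most
$$2N(M+e^{2b}m)=O\big(MN+e^{2b}(Q_\varepsilon+N^2)\big).$$
We have $N^2=O(\ell^{4/3}Q_\varepsilon^{2/3})=O(\ell^4+Q_\varepsilon)$. Finally, $e^{2b}\ell^4=\lambda^4e^{2b-4\ln b}$ is convex in $b$. On $[1,\lambda/2]$ it is therefore at most $\max\{e^2\lambda^4,16e^\lambda\}=O(M)$. ∎

### 3.2 Analysis of Algorithm 2

**Theorem 2.** *With probability at least $1-e^{-6N}$, Algorithm 2 returns $\bar w\in\mathcal X$ such that*
$$\max_jf_j(\bar w)\le\min_{x\in\mathcal X}\max_jf_j(x)+\varepsilon.$$
*Its expected number of queries is $O(M(\ell^2Q_\varepsilon)^{1/3}+e^{2b}Q_\varepsilon)$.*

*Proof.* Facts (F1)–(F3) hold under the assumptions of Section 2.2, and $v(\sigma)$ is continuous by strong convexity. The only other property of the simplex used above was its diameter, in the second case of Lemma 4. The choice of $N$ excludes that case. Thus Lemmas 1–4 and the query count apply. Since $\langle\bar g,x\rangle\le f(x)$ for all $x\in\mathcal X$, the duality gap is at least $f(\bar w)-\min_xf(x)$. ∎

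## 4 Lower Bounds

We return to boosting, with $Q=\gamma^{-2}\ln n$ and $L=\min\{Q^{1/3},1/\gamma\}$. Throughout this section $n\ge(M/\gamma)^4$ and $\gamma$ is sufficiently small. We write $o(1)$ for a quantity that tends to zero with $\gamma$, uniformly in $M$ and $n$.

Call a vector *positive* if all its coordinates are strictly positive. An algorithm *succeeds* if it outputs a positive linear combination of the classifiers returned to it. This is exactly a weighted vote with zero training error, with negative coefficients allowed and no requirement on the margin.

### 4.1 Votes with Few Classifiers

We start with a condition under which a few random classifiers have no positive combination. The proof is a sample compression argument (Littlestone & Warmuth, 1986).

**Lemma 5.** *Let $\zeta$ be a vector of independent signs. Suppose that $d$ of them have mean $\mu\in[0,1/2]$, the others have mean zero, and $\mu^2d\le(\ln n)/8$. Let $\varphi$ be an odd map into $\mathbb R^\nu$, where $\nu\le n^{2/3}$, and let $Z_1,\dots,Z_n$ be independent copies of $\varphi(\zeta)$. For sufficiently large $n$,*
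$$\mathbb P\big(\exists a:\ \langle a,Z_i\rangle>0\text{ for all }i\big)\le e^{-n^{3/4}/16}.$$

*Proof.* Fix $a$, and let $E=\{\langle a,\varphi(\zeta)\rangle\le0\}$. Let $P$ be the law of $\zeta$ and $U$ the uniform law. Since $\varphi$ is odd, $U(E)\ge1/2$. By Cauchy–Schwarz,
$$U(E)^2\le P(E)\,\mathbb E_P\big[(dU/dP)^2\big]=P(E)(1-\mu^2)^{-d}.$$
Hence $P(E)\ge\frac14e^{-2\mu^2d}\ge\frac14n^{-1/4}$.

If the event in the lemma occurs, let $a^*$ be the vector of least Euclidean norm with $\langle a^*,Z_i\rangle\ge1$ for all $i$. By the optimality conditions and Carathéodory's theorem, $a^*$ is a nonnegative combination of at most $\nu$ vectors $Z_i$ whose constraints are tight. It is then also the least-norm solution for those constraints alone.

There are at most $(n+1)^\nu$ possible index sets. For each fixed set, the least-norm solution is independent of the remaining $Z_i$. The probability is therefore at most
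$$(n+1)^\nu\exp\big(-\tfrac14n^{-1/4}(n-\nu)\big)\le e^{-n^{3/4}/16}.\qquad∎$$

As a first application, we obtain the classical $\Omega(Q)$ bound in the form that we need.

**Lemma 6.** *There is a set $\mathcal U\subseteq\{-1,1\}^n$ that admits a vote with margin at least $\gamma$, such that no $\lfloor Q/32\rfloor$ of its members have a positive linear combination.*

*Proof.* Draw $\lceil4Q\rceil$ vectors whose entries are independent signs of mean $2\gamma$. By Hoeffding's inequality, their average is at least $\gamma$ in every coordinate with probability at least $1-1/n$.

Apply Lemma 5 to each choice of $d=\nu=\lfloor Q/32\rfloor$ of these vectors, with $\mu=2\gamma$ and $\varphi$ the identity. Since $Q\le\sqrt n\ln n$, there are $e^{O(\sqrt n\ln^2n)}$ choices. A union bound shows that both properties hold with probability $1-o(1)$. ∎

### 4.2 A Hidden Chain

We next construct an instance in which the algorithm must search through the subsets about $L$ times. Set
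$$d=\lfloor L/8\rfloor,\qquad R=\Big\lfloor\frac1{2d\gamma}\Big\rfloor,\qquad\mu=\frac1{R-1}.$$
Since $d\gamma\le1/8$, we have $R-1\ge1/(4d\gamma)$. Consequently,
$$\mu\le4d\gamma\le\tfrac12,\qquad\mu^2d\le16d^3\gamma^2\le\tfrac1{32}\ln n.\tag{2}$$

Draw the following objects independently:

- vectors $e_0,\dots,e_{d-1}\in\{-1,1\}^n$ with independent entries of mean $\mu$;
- uniform vectors $s_1,\dots,s_{d-1}\in\{-1,1\}^n$;
- a *background* $\mathcal B$ of $n^4$ uniform vectors in $\{-1,1\}^n$;
- a uniform coloring $\chi:[n]\to[R]$;
- uniform locations $J_1,\dots,J_d\in[M]$.

For $1\le k<d$, *link $k$* consists of the two sign vectors
$$u_k^\pm(i)=\frac{e_k(i)-e_{k-1}(i)}2\ \pm\ s_k(i)\,\mathbf 1\{e_k(i)=e_{k-1}(i)\}.$$
*Link $d$* consists of the $R$ sign vectors
$$u_{d,c}(i)=\begin{cases}1,&\chi(i)=c,\\-e_{d-1}(i),&\text{otherwise},\end{cases}\qquad c\in[R].$$

The subset $H_j$ contains $\mathcal B$, the vector $e_0$, every link $k$ with $J_k=j$, and the negations of all these vectors. Ties are broken by a fixed ordering of the vectors' names, with the background first.

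The next lemma shows that the whole chain has a large margin, while each of its vectors has the same distribution as a background vector.

**Lemma 7.** *The instance has the following properties.*

*(a) It always satisfies $\rho\ge\gamma$.*

*(b) Each link vector is uniformly distributed on $\{-1,1\}^n$.*

*(c) With probability $1-o(1)$ over $\mathcal B$, the following holds for all $w\in\mathbb R^n$: a fresh uniform sign vector $u$ satisfies $\langle u,w\rangle>\max_{u'\in\mathcal B}\langle u',w\rangle$ with probability at most $1/n$.*

*Proof.* (a) We have
$$e_0+\sum_{k<d}(u_k^++u_k^-)=e_{d-1},\qquad\frac1R\sum_{c}u_{d,c}=\frac1R\mathbf 1-\Big(1-\frac1R\Big)e_{d-1}.$$
Multiply the first identity by $1-1/R$ and add the second. This writes $\mathbf 1/R$ as a nonnegative combination of base classifiers with total weight at most $2d$. Hence $\rho\ge1/(2dR)\ge\gamma$.

(b) The coordinates of each link vector are independent signs. Their mean is zero for $k<d$. For link $d$, it is $1/R-(1-1/R)\mu=0$.

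(c) If the property fails, some open halfspace contains more than a $1/n$ fraction of the cube but no background vector. Halfspaces have VC dimension $n+1$, so by Sauer's lemma they cut out at most $2^{(n+1)^2}$ subsets of the cube. The failure probability is at most $2^{(n+1)^2}e^{-n^3}$. ∎

We now show that the links have to be found one at a time.

**Lemma 8.** *An algorithm that makes at most $q=\lfloor Md/8\rfloor$ queries receives a vector of link $d$, or its negation, with probability $o(1)$.*

*Proof.* Fix the algorithm's random choices and a background satisfying Lemma 7(c). Define an auxiliary oracle with a counter $\pi$, initially zero. It answers a query $(j,w)$ as the true oracle would after deleting all links with index greater than $\pi+1$. If $\pi<d$ and $j=J_{\pi+1}$, it then increments $\pi$. We run the algorithm with this oracle.

*The two oracles agree with probability $1-o(1)$.* Fix $t\le q$ and $k\le d-2$, and consider the event that $\pi=k$ just before query $t$. Link $k+1$ can affect an answer only in a query that increments the counter beyond $k$. Thus this event, and query $t$ on this event, are determined by the locations together with $e_0,\dots,e_k$ and $s_1,\dots,s_k$.

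Every link with index at least $k+2$ is independent of these variables. By Lemma 7(b) and (c), each of its vectors beats the background at query $t$ with conditional probability at most $1/n$. The same holds for their negations.

There are at most $2(2d+R)\le2n^{1/4}$ such vectors, and $q\le n^{1/4}$. With probability at least $1-2n^{-1/2}$, no deleted vector ever beats the background. In that case the tie-breaking rule makes the two oracles give identical answers.

*The counter reaches $d$ with probability $o(1)$.* Let stage $k$ consist of the queries made while $\pi=k-1$. Call it *fast* if it ends with an increment after at most $M/2$ queries. Condition on all variables except $J_k,\dots,J_d$. This fixes the earlier stages. It also fixes the sequence of subsets that the algorithm tries in stage $k$ for as long as it misses $J_k$. Since $J_k$ is uniform, the stage is fast with conditional probability at most $1/2$.

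To reach $\pi=d$ within $Md/8$ queries, at least $3d/4$ stages must be fast. By comparison with a binomial variable, this has probability at most $e^{-d/8}=o(1)$. The auxiliary oracle uses link $d$ only if the counter reaches $d$, so the lemma follows. ∎

**Theorem 3.** *There are absolute constants $c_0,\gamma_0>0$ such that the following holds for $\gamma\le\gamma_0$, $M\ge2$ and $n\ge(M/\gamma)^4$. Suppose that a randomized algorithm succeeds with probability at least $2/3$ on every instance with $\rho\ge\gamma$.*

*(a) On some such instance, its expected number of queries is at least $c_0(ML+Q)$.*

*(b) If its sequence of subset indices is drawn before the interaction, the bound is $c_0MQ$. The weightings may still be chosen adaptively.*

*Both statements hold for $\{-1,1\}$-valued subsets that are closed under negation.*

*Proof.* If the expected number of queries is at most $q/6$, Markov's inequality shows that the algorithm succeeds within $q$ queries with probability at least $1/2$. It suffices to rule this out for suitable $q$.

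(a) Use the hidden chain with $q=\lfloor Md/8\rfloor$. By Lemma 8, with probability $1-o(1)$ the returned vectors come, up to sign, from $e_0$, links $1,\dots,d-1$, and at most $q$ background vectors.

Fix a choice of $q$ background vectors. The $i$-th coordinates of all these classifiers form a vector of dimension at most $q+2d\le n^{2/3}$. It is an odd function of the independent signs $e_k(i)$, $s_k(i)$ and the background entries. By (2), Lemma 5 applies. A union bound over the at most $n^{4q}$ choices shows that a positive combination exists with probability at most
$$n^{4q}e^{-n^{3/4}/16}=o(1).$$
Thus $\Omega(ML)$ queries are necessary.

If instead every subset equals $\mathcal U\cup(-\mathcal U)$, Lemma 6 shows that success requires $\Omega(Q)$ queries. The larger of the two bounds is $\Omega(ML+Q)$.

(b) Choose $J$ uniformly from $[M]$ and fix $u\in\mathcal U$. Let $H_J=\mathcal U\cup(-\mathcal U)$, and let every other subset be $\{u,-u\}$. By Lemma 6, success requires at least $d'=\lfloor Q/32\rfloor$ queries to $H_J$. The first $q=\lfloor Md'/4\rfloor$ indices are independent of $J$, so in expectation at most $d'/4$ of them equal $J$. By Markov's inequality, the probability of success within $q$ queries is at most $1/4$. ∎

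Together, the upper and lower bounds give the query complexity.

**Corollary 1.** *Under the conditions of Theorem 3, let $C^*$ be the least worst-case expected number of queries needed to succeed with probability $2/3$. Then*
$$\Omega(ML+Q)\le C^*\le O\Big(M\min\Big\{(Q\ln^2M)^{1/3},\frac{\ln M}\gamma\Big\}+Q\Big).$$
*Moreover, $C^*=\Theta(ML+Q)$ if $M\ln M\le Q/L$, or if $M\ge(Q/L)^{1+\theta}$ for a fixed $\theta\in(0,1]$.*

*Proof.* Combine Theorem 3 with Theorem 1 for $\varepsilon=\gamma/2$. The choice $b=1$ gives the displayed bounds and the first case.

For the second case, take $b=\max\{1,\theta\lambda/4\}$. Then $\ell\le4/\theta$ and $e^{2b}=O(M^{\theta/2})$. Since
$$M^{\theta/2}Q\le M^{\theta/2+1/(1+\theta)}L\le ML,$$
Theorem 1 gives $C^*=O(ML/\theta)$. ∎

## 5 Conclusion

For $(M/\gamma)^4\le n\le e^{1/\gamma}$, boosting needs about $(\gamma^{-2}\ln n)^{1/3}$ searches of the whole base class, together with $\gamma^{-2}\ln n$ searches of single subsets. No algorithm that outputs a weighted vote can use fewer queries up to constants, and the saving requires an adaptive choice of subsets.

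A logarithmic gap remains near the value of $M$ where the two costs balance. Our upper bound also assumes exact edge maximization within a subset, which is available for decision stumps. The query complexity with approximate searches remains open.
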